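# Symmetric Lifts of Reduction Colorings for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement can reduce a convex optimization problem that has no permutation symmetry. We ask whether such a reduction is still explained by the symmetry of a larger convex problem, from which both the original and the reduced problem arise by merging orbits. We call the larger problem a symmetric lift, and we give a necessary and sufficient condition for a lift of any prescribed group index to exist. Lifts always exist for convex polynomial problems and for analytic problems on bounded boxes, but can fail to exist for $C^\infty$ problems. For degree $d$ and constraint colors of size at most $s$, every index above $(1+o(1))4d^2/\ln^2(d^2/s)$ that is divisible by the variable color sizes is attained, and this threshold is sharp as $d^2/s\to\infty$. We also study lifts that reproduce the objective and each constraint individually. Convex quadratic problems have quadratic lifts of this kind, and convex polynomial problems on bounded boxes have smooth ones, but there is a convex quartic with no convex polynomial lift.

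**Keywords:** color refinement, convex optimization, symmetry reduction, polynomial optimization, Leighton's theorem

## 1 Introduction

We consider problems of the form

$$\begin{aligned} &\text{minimize } F(x) \\ &\text{subject to } G_i(x) \leq b_i \quad (1\le i\le m), \\ &\qquad l \leq x \leq u. \end{aligned}$$

Throughout, $F$ and all $G_i$ are convex and *smooth*, meaning continuously differentiable, on all of $\mathbb R^n$. The bounds satisfy $l_j<u_j$ and may be infinite.

If a group of permutations preserves the problem, then the variables in each orbit can be merged without changing the optimal value [5]. Color refinement merges variables without using a group. This was shown for linear programs (LPs) in [7], for linearly constrained convex quadratic programs in [11], and for all smooth convex problems by Zhu [14], who calls the relevant partitions *reduction colorings*. Zhu and Chen [15] show that orbits always form a reduction coloring, and that a problem with no symmetry can have a nontrivial one. Mladenov, Kleinhans, and Kersting [11] explain some reductions of quadratic forms by rotations and scalings, and note that others correspond to no such group.

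These comparisons concern groups that act on the given problem. In this work, we allow the group to act on a larger one. We ask for a convex problem with symmetry groups $H\le\Gamma$ such that merging the orbits of $H$ returns the original problem, and merging the orbits of $\Gamma$ returns the reduced problem. To our knowledge, this question has not been studied. The answer depends on the class of functions, and it separates quadratic, polynomial, and general smooth problems, although the reduction theorem of [14] treats them alike.

The closest precedent is Leighton's theorem [8]: two finite connected graphs whose coarsest stable colorings have the same quotient have a common finite cover. That theorem involves no convexity, which causes all of our obstructions. We obtain an analog for convex polynomial problems and show that it fails for $C^\infty$ problems. Our lifts differ from the symmetric cone lifts of [6], which respect a group that the original set already has.

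Section 2 recalls reduction colorings and the results we cite. Section 3 states and proves our theorems. Section 4 lists open questions, and Section 5 summarizes.

## 2 Preliminaries

### 2.1 Reduction Colorings

Let $\mathcal P$ partition the constraints and $\mathcal Q$ partition the variables. Their parts are called *colors*. Let $V\subseteq\mathbb R^n$ consist of the vectors that are constant on each $T\in\mathcal Q$. Let $X$ be the orthogonal projection onto $V$, which averages over each color.

We put $G_0=F$ and $\mathcal P^+=\mathcal P\cup\{\{0\}\}$, so that the objective has its own color. The largest size of a color in $\mathcal P^+$ is denoted by $s$.

**Definition** ([14])**.** The pair $(\mathcal P,\mathcal Q)$ is a *reduction coloring* if $b_i$ is constant on each $S\in\mathcal P$, $(l_j,u_j)$ is constant on each $T\in\mathcal Q$, and for every $S\in\mathcal P^+$ and every $v\in V$ in the box,

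$$G_i(v)\text{ is the same for all } i\in S,\qquad \sum_{i\in S}\nabla G_i(v)\in V. \tag{1}$$

For polynomials, (1) then holds on all of $V$. The *reduced problem* restricts the functions to $V$ and keeps one constraint of each color. The coloring with a single variable color is the *unit coloring*.

The *extended objective* $f$ of a problem equals $F$ on the feasible set and $+\infty$ elsewhere.

### 2.2 Reduction by Symmetry

Consider a problem with variables indexed by $\Omega$, objective $\widehat F$, and constraint functions $\widehat G_\alpha$. Let a finite group $\Gamma$ act on both index sets, and put $(\gamma z)_\omega=z_{\gamma^{-1}\omega}$. The problem is *$\Gamma$-symmetric* if

$$\widehat F(\gamma z)=\widehat F(z),\qquad \widehat G_{\gamma\alpha}(\gamma z)=\widehat G_\alpha(z),$$

and the bounds and right-hand sides are constant on orbits. The orbits of any subgroup then form a reduction coloring [15].

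### 2.3 Results from Analysis

We use three published results.

- **Chebyshev's inequality** [12]. If $p$ is a polynomial of degree at most $d$ and $\tau\ge0$, then
$$|p(-\tau)|\le\cosh\left(2d\operatorname{arsinh}\sqrt\tau\right)\max_{[0,1]}|p|\le e^{2d\sqrt\tau}\max_{[0,1]}|p|.$$
- **Curve selection** [10]. If a point lies in the closure of a semianalytic set, then some real-analytic arc starts at that point and lies in the set for all small positive parameter values.
- **Convex extension** (Azagra and Mudarra [2]). Let $Z\subset\mathbb R^N$ be compact, let $a:Z\to\mathbb R$, and let $\xi:Z\to\mathbb R^N$ be continuous. Suppose that
$$a(z')\ge a(z)+\langle\xi(z),z'-z\rangle\quad\text{for all }z,z'\in Z,$$
with equality only if $\xi(z)=\xi(z')$. Then $a$ extends to a smooth convex function on $\mathbb R^N$.

## 3 Methods

### 3.1 Symmetric Lifts and Lifting Theorems

Fix a problem and a reduction coloring $(\mathcal P,\mathcal Q)$.

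**Definition.** A *symmetric lift* consists of a finite group $\Gamma$ acting on a finite set $\Omega$, a subgroup $H$, a surjection $\pi:\Omega\to\{1,\dots,n\}$, and a $\Gamma$-invariant convex function $\widehat f:\mathbb R^\Omega\to\mathbb R\cup\{+\infty\}$ such that:

- The orbits of $H$ are the fibers of $\pi$, and the orbits of $\Gamma$ are the sets $\pi^{-1}(T)$ for $T\in\mathcal Q$.
- Fibers over variables of the same color have the same size.
- $\widehat f(x\circ\pi)=f(x)$ for all $x\in\mathbb R^n$.

The *index* of the lift is $L=|\Gamma|/|H|$.

This definition concerns only the feasible set and the objective on it. We can also ask that each function be reproduced.

**Definition.** A symmetric lift is *faithful* if $\widehat f$ is the extended objective of a $\Gamma$-symmetric smooth convex problem with the following properties:

- The $H$-orbits of its constraints correspond to the original constraints, and the $\Gamma$-orbits correspond to the colors of $\mathcal P$.
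- For $x$ in the box, $\widehat F(x\circ\pi)=F(x)$, and $\widehat G_\alpha(x\circ\pi)=G_i(x)$ whenever $\alpha$ lies over $i$.
- Every variable and constraint inherits its bounds or right-hand side.

Thus, applying the reduction of [14] to the $H$-orbits of a faithful lift gives exactly the original problem.

For $L\ge2$, define

$$R_Lx=Xx-\frac{x-Xx}{L-1}.$$

This point is obtained by moving from $x$ to its average and continuing a little further. Also, let $\lambda(d,s)$ be the unique positive solution of

$$\lambda=2s\,e^{2d/\sqrt\lambda}.$$

**Theorem 1.** *Let $L\ge2$. A symmetric lift of index $L$ exists if and only if $|T|$ divides $L$ for every $T\in\mathcal Q$ and*

$$f(R_Lx)\le f(x)\quad\text{for all }x\in\mathbb R^n. \tag{2}$$

**Theorem 2.** *Let $L$ be divisible by $|T|$ for every $T\in\mathcal Q$.*

*(a) If all functions are polynomials of degree at most $d$ and $L\ge1+\lambda(d,s)$, then a symmetric lift of index $L$ exists.*

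*(b) As $d^2/s\to\infty$,*
$$\lambda(d,s)=(1+o(1))\frac{4d^2}{\ln^2(d^2/s)}.$$
*There are two-variable problems of degree at most $d$, with a constraint color of size $s$, all of whose symmetric lifts have index at least $(1-o(1))\lambda(d,s)$.*

*(c) If all functions are real-analytic and the box is bounded, then a symmetric lift of index $L$ exists whenever $L$ is sufficiently large.*

In particular, the sharp threshold for fixed $s$ is $(1+o(1))(d/\ln d)^2$.

**Theorem 3.** *Let $L$ be divisible by the size of every color in $\mathcal P$ and $\mathcal Q$.*

*(a) If all functions have degree at most $2$ and $L\ge2s$, then there is a faithful lift of index $L$ whose functions have degree at most $2$.*

*(b) If all functions are polynomials of degree at most $d$, the box is bounded, and $L\ge s(1+2\lambda(d,1))$, then there is a faithful lift of index $L$.*

**Theorem 4.** *Each of the following exists with $n=2$, $m=0$, and the unit coloring as a reduction coloring:*

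*(a) a $C^\infty$ problem on a bounded box with no symmetric lift;*

*(b) a real-analytic problem on $\mathbb R^2$ with no symmetric lift;*

*(c) a quartic problem with no faithful lift whose objective is a convex polynomial.*

**Example 3.1** (A quartic with a six-variable lift)**.** Write $x_1=v+w$ and $x_2=v-w$ with scalars $v,w$, and let

$$F=v^4+4v^2+v^2w^2+w^4-4w^3+6w^2.$$

We have $F_{vv}>0$, and the Hessian determinant is

$$(12v^2+8+2w^2)\left(12(w-1)^2+2v^2\right)-16v^2w^2\ge v^2(132w^2-288w+160)\ge0.$$

Hence $F$ is convex. No term is linear in $w$, so the unit coloring is a reduction coloring, although swapping $x_1$ and $x_2$ changes $F$. Since

$$F(v,w)-F(v,-w/3)=w^2\left(\frac89v^2+\frac{16}3-\frac{112}{27}w+\frac{80}{81}w^2\right)\ge0,$$

Theorem 1 gives a lift of index $4$. The construction below uses $\binom42=6$ variables.

**Example 3.2** (Logistic regression)**.** Consider minimizing $F(x)=\sum_i\psi((Ax)_i)+\langle c,x\rangle$ over $\mathbb R^n$, where $\psi$ is smooth and convex and $c\in V$. Suppose that $AX=X'A$, where $X'$ averages over a partition of the rows. These are the conditions used for logistic regression in [14]. Then $AR_L=R_L'A$, where $R'_L$ is built from $X'$ and is doubly stochastic for large $L$. Jensen's inequality gives (2), so a symmetric lift exists.

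### 3.2 Proof of Theorem 1

#### 3.2.1 Necessity

Suppose that a lift of index $L$ is given. For $\omega\in\pi^{-1}(T)$, the orbit-stabilizer theorem gives

$$|T|=\frac{|\Gamma\omega|}{|H\omega|}=\frac{L}{|\Gamma_\omega:H_\omega|},$$

so $|T|$ divides $L$.

Let $z=x\circ\pi$, and let $\gamma_1=1,\gamma_2,\dots,\gamma_L$ represent the left cosets of $H$. Since $H$ fixes $z$, the vector $\frac1L\sum_k\gamma_kz$ is the average of $z$ over $\Gamma$. Because fibers within a color have equal size, this average is $(Xx)\circ\pi$. Removing the first term gives

$$\frac1{L-1}\sum_{k=2}^L\gamma_kz=(R_Lx)\circ\pi.$$

Convexity and invariance of $\widehat f$ now give (2).

#### 3.2.2 Sufficiency

The construction uses sampling without replacement, the basic example of a finite exchangeable sequence [4].

Let $\Gamma$ be a 2-transitive group of permutations of $\{1,\dots,L\}$, and let $H$ be the stabilizer of $1$. Suppose that for each color $C$ under consideration, $\Gamma$ has a subgroup $\Delta_C$ with exactly $|C|$ orbits, all of the same size. The full symmetric group has this property whenever $|C|$ divides $L$.

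Label the orbits of $\Delta_C$ by the elements of $C$. This gives a word $\omega^C\in C^L$ in which each letter appears $L/|C|$ times. Let $\Omega_C$ be its orbit under the action $(\gamma\omega)_k=\omega_{\gamma^{-1}(k)}$. Put

$$\Omega=\bigcup_{T\in\mathcal Q}\Omega_T,\qquad\pi(\omega)=\omega_1.$$

For each position $k$, define linear maps $\iota_k:\mathbb R^n\to\mathbb R^\Omega$ and $E_k:\mathbb R^\Omega\to\mathbb R^n$ by

$$(\iota_kx)_\omega=x_{\omega_k},\qquad (E_kz)_j=\text{the average of }z_\omega\text{ over all }\omega\text{ with }\omega_k=j.$$

These satisfy $\gamma\iota_k=\iota_{\gamma(k)}$ and $E_{\gamma(k)}\gamma=E_k$.

**Lemma 1.** *The $H$-orbits in $\Omega_C$ are the sets $\{\omega:\omega_1=j\}$ for $j\in C$, and they have equal size. Moreover, $E_k\iota_k=I$, and $E_k\iota_{k'}=R_L$ for $k\ne k'$.*

*Proof.* The group $H$ preserves the first letter. If $\gamma\omega^C$ and $\gamma'\omega^C$ have the same first letter, then some $\delta\in\Delta_C$ maps $\gamma^{-1}(1)$ to $\gamma'^{-1}(1)$. The element $\gamma'\delta\gamma^{-1}$ lies in $H$ and maps the first word to the second.

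Let $\omega$ be uniformly random in $\Omega_C$, and let $k\ne k'$. By 2-transitivity, $(\omega_k,\omega_{k'})$ is distributed as two draws without replacement from the letters of $\omega^C$. Hence $\omega_k$ is uniform, and

$$\Pr(\omega_{k'}=j'\mid\omega_k=j)=\frac{L/|C|-\mathbf 1[j=j']}{L-1}.$$

For $C\in\mathcal Q$, these are the entries of $R_L$. The identity $E_k\iota_k=I$ is immediate. □

Give $z_\omega$ the bounds of $x_{\omega_1}$. Define

$$\widehat f(z)=\max_{1\le k\le L}f(E_kz)$$

on the resulting box, and $\widehat f=+\infty$ outside it. This function is convex and $\Gamma$-invariant. By Lemma 1 and (2),

$$\widehat f(x\circ\pi)=\max\{f(x),f(R_Lx)\}=f(x).$$

This proves Theorem 1.

**Remark.** With one extra variable $t$, this lift minimizes $t$ over the box subject to $F(E_kz)\le t$ and $G_i(E_kz)\le b_i$ for all $i$ and $k$. A polynomial problem therefore lifts to a polynomial problem of the same degree, if we accept an epigraph variable and constraints that become redundant after reduction.

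### 3.3 Proof of Theorem 2

Since $L\ge|T|$, the matrix $R_L$ is stochastic within each color and preserves the box. To prove (2), it is therefore enough to show that

$$G_i(R_Lx)\le\max_{j\in S}G_j(x)$$

for all $S\in\mathcal P^+$, $i\in S$, and $x$ in the box. Put $\varepsilon=1/(L-1)$ and

$$h_i(x,t)=G_i\big(Xx+t(x-Xx)\big)-G_i(Xx).$$

These functions are convex in $t$ and vanish at $t=0$. By (1), their slopes at $t=0$ sum to zero over $S$. Also by (1), the required inequality is equivalent to

$$h_i(x,-\varepsilon)\le\max_{j\in S}h_j(x,1). \tag{3}$$

#### 3.3.1 Convex Polynomial Optimization

We need to compare the two sides of a convex polynomial near a minimizer. A related estimate for the second derivative appears in [1, Lemma 5].

**Lemma 2.** *Let $r$ be a convex polynomial of degree at most $d$ with $r(0)=r'(0)=0$. For every $\varepsilon\ge0$,*

$$r(-\varepsilon)\le\varepsilon e^{2d\sqrt\varepsilon}\,r(1).$$

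*Proof.* For $0\le t\le1$, convexity gives $0\le(1-t)r'(t)\le r(1)-r(t)\le r(1)$. Chebyshev's inequality applied to $(1-t)r'(t)$ yields $|r'(-\tau)|\le e^{2d\sqrt\tau}r(1)$. Integrate over $0\le\tau\le\varepsilon$. □

Fix $x$ and $S$. Write $h_i(x,t)=a_it+r_i(t)$ with $r_i(0)=r_i'(0)=0$, and let $M=\max_{j\in S}h_j(x,1)$. Convexity gives $a_i\le M$. Since $\sum_{i\in S}a_i=0$, it follows that

$$M\ge0,\qquad -a_i\le(s-1)M,\qquad r_i(1)\le sM.$$

By Lemma 2,

$$h_i(x,-\varepsilon)\le\varepsilon(s-1)M+\varepsilon e^{2d\sqrt\varepsilon}sM\le2s\varepsilon e^{2d\sqrt\varepsilon}M.$$

The last expression is at most $M$ when $\varepsilon\le1/\lambda(d,s)$. This proves part (a).

#### 3.3.2 Sharpness of the Threshold

Let $\Lambda=\ln(d^2/s)\to\infty$. The number $y=2d/\sqrt{\lambda(d,s)}$ satisfies $y^2e^y=2e^\Lambda$. Hence $y=(1+o(1))\Lambda$, which gives the stated formula for $\lambda$.

For the lower bound, we use the classical Jackson kernel. Let $K$ be the largest odd integer with $2K\le d$, and let $U$ be the polynomial of degree $(K-1)/2$ with

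$$U(\sin^2\theta)=\frac{\sin K\theta}{K\sin\theta}.$$

Define $r$ by $r''=U^4$ and $r(0)=r'(0)=0$. It is convex and has degree $2K\le d$. Also,

$$0<r(1)\le\int_0^1\min\{1,(K^2t)^{-2}\}\,dt\le\frac2{K^2}.$$

With $w=(x_1-x_2)/2$, take $F=0$, the box $[-1,1]^2$, all $b_i=1$, and

$$G_1=-(s-1)w+s\,\frac{r(w)}{r(1)},\qquad G_2=\dots=G_s=w.$$

One variable color and one constraint color satisfy (1). The point $x=(1,-1)$ is feasible, and $R_Lx$ has $w=-\varepsilon$. By Theorem 1, a lift of index $L$ requires

$$s\,r(-\varepsilon)\le r(1). \tag{4}$$

Fix $\eta>0$, and set $\tau_0=\big((1+\eta)\Lambda/(2d)\big)^2$ and $\varepsilon_0=(1+\eta)\tau_0$. Since $\Lambda\le2\ln d$, we have $\tau_0\to0$. The function

$$U(-\sinh^2\varphi)=\frac{\sinh K\varphi}{K\sinh\varphi}$$

increases for $\varphi\ge0$. At $\sinh^2\varphi=\tau_0$, we have $4K\varphi=(1+\eta+o(1))\Lambda$, so $U(-\tau_0)^4=e^{(1+\eta+o(1))\Lambda}$. Moreover,

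$$r(-\varepsilon_0)=\int_0^{\varepsilon_0}(\varepsilon_0-\tau)U(-\tau)^4\,d\tau\ge\frac{(\eta\tau_0)^2}2U(-\tau_0)^4.$$

Since $sK^2\tau_0^2=\Theta(\Lambda^4e^{-\Lambda})$,

$$\frac{s\,r(-\varepsilon_0)}{r(1)}\ge\frac{sK^2\eta^2\tau_0^2}4U(-\tau_0)^4=e^{(\eta+o(1))\Lambda}\to\infty.$$

The value $r(-\varepsilon)$ increases with $\varepsilon$, so for large $\Lambda$, (4) forces

$$L-1>\frac1{\varepsilon_0}=\frac{4d^2}{(1+\eta)^3\Lambda^2}.$$

As $\eta$ was arbitrary, part (b) follows.

#### 3.3.3 Analytic Convex Optimization

Suppose that (3) fails for arbitrarily small $\varepsilon$. The box is compact, so for some $S$ and $i\in S$, the semianalytic set

$$\{(x,\varepsilon): l\le x\le u,\ \varepsilon>0,\ h_i(x,-\varepsilon)>h_j(x,1)\text{ for all }j\in S\}$$

has a closure point with $\varepsilon=0$. Curve selection gives an analytic arc $(x(\sigma),\varepsilon(\sigma))$ with $\varepsilon(0)=0$ that lies in this set for small $\sigma>0$.

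The inequalities are strict, so the analytic functions $h_j(x(\sigma),t)$ are not all zero. Dividing by their largest common power of $\sigma$, write

$$h_j(x(\sigma),t)=\sigma^\kappa e_j(\sigma,t),$$

where some $e_j(0,\cdot)$ is not identically zero.

Let $\sigma\downarrow0$. The functions $e_j(0,\cdot)$ are convex and vanish at $0$, and their slopes at $0$ sum to zero. The strict inequalities give $e_j(0,1)\le e_i(0,0)=0$ for every $j$. Each slope is therefore nonpositive, and hence zero. Convexity now forces every $e_j(0,\cdot)$ to vanish on $[0,1]$, and analyticity forces it to vanish everywhere. This contradiction proves part (c).

### 3.4 Proof of Theorem 3

We use the words of Section 3.2.2 for the colors of $\mathcal P^+$ as well as those of $\mathcal Q$. It suffices to find, for each $S\in\mathcal P^+$ and $\alpha\in\Omega_S$, a smooth convex function with

$$\widehat G_\alpha(\iota_kx)=G_{\alpha_k}(x)\quad\text{for all }k\text{ and all }x\text{ in the box}. \tag{5}$$

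Indeed, replace $\widehat G_\alpha(z)$ by the average of $\widehat G_{\gamma\alpha}(\gamma z)$ over $\gamma\in\Gamma$. This makes the family symmetric while preserving (5), smoothness, convexity, and any degree bound. The single word in $\Omega_{\{0\}}$ supplies the objective, and every other word $\alpha$ receives the right-hand side $b_{\alpha_1}$. Lemma 1 and the case $k=1$ of (5) show that the lift is faithful.

Fix $S$ and $\alpha$. Each letter appears $\nu=L/|S|\ge2$ times in $\alpha$. Let $g$ be the common restriction of the $G_i$, $i\in S$, to $V$. Define linear functions of $z$ by

$$\bar z=XE_1z,\qquad y_k=\frac{L-1}L(I-X)E_kz.$$

If $z=\iota_k(v+w)$ with $v\in V$ and $w\in V^\perp$, then Lemma 1 gives

$$\bar z=v,\qquad y_{k'}=\mathbf 1[k'=k]\,w-\frac wL. \tag{6}$$

#### 3.4.1 Quadratic Problems

Relative to $V\oplus V^\perp$, write the Hessian of $G_i$ as

$$\begin{bmatrix}A&B_i\\B_i^\top&C_i\end{bmatrix}\succeq0.$$

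By (1), $A$ does not depend on $i$, $\sum_iB_i=0$, and the linear coefficients of $w$ sum to zero. Let $M_i=A^+B_i$, where $A^+$ is the pseudoinverse. Positive semidefiniteness gives $AM_i=B_i$ and $C_i-M_i^\top AM_i\succeq0$. Completing the square, we obtain

$$G_i(v+w)=g(v+M_iw)+\langle c_i,w\rangle+D_i(w),$$

where $\sum_iM_i=0$, $\sum_ic_i=0$, and each $D_i$ is a positive semidefinite quadratic form. Define

$$\widehat G_\alpha(z)=g\Big(\bar z+\sum_kM_{\alpha_k}y_k\Big)+\sum_k\langle c_{\alpha_k},y_k\rangle+\frac1{\nu-1}\sum_{\substack{k<k'\\\alpha_k=\alpha_{k'}}}D_{\alpha_k}(y_k-y_{k'}).$$

This function is convex and has degree at most $2$. Substitute (6). The term $-w/L$ cancels from the first two sums because all letters appear equally often. In the last sum, the $\nu-1$ pairs containing position $k$ each contribute $D_{\alpha_k}(w)$, and all other pairs contribute zero. This proves (5) and part (a). Note that an LP is lifted to an LP.

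#### 3.4.2 Polynomial Problems

We proceed in three steps:

1. For each relevant slope $p\in V$, we choose a point where $g$ has gradient $p$.
2. We extend every tangent function of every $G_i$ to an affine function on $\mathbb R^\Omega$.
3. We verify the hypotheses of the convex extension theorem.

**Step 1.** A convex polynomial that is affine on a segment is affine on the whole line. It is then affine with the same slope on all parallel lines [13, Section 8]. Thus we have an orthogonal decomposition $V=V_0\oplus V_1$ in which $g$ is the sum of a linear function on $V_0$ and a strictly convex polynomial on $V_1$.

Suppose that $g-\langle p,\cdot\rangle$ is bounded below on $V$. It is then constant along $V_0$. Its sublevel sets in $V_1$ are bounded, since otherwise it would be bounded on a ray, and so constant on that ray. It therefore has a unique minimizer $v(p)\in V_1$, and $\nabla g(v(p))=p$. The gradient of $g|_{V_1}$ is continuous and injective, so $v(p)$ is continuous in $p$ by invariance of domain.

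**Step 2.** Fix a position $k$ and a point $x$ in the box, and let $i=\alpha_k$. Write the tangent function of $G_i$ at $x$ as

$$c+\langle p+q,\cdot\rangle,\qquad p\in V,\ q\in V^\perp.$$

Since $g\ge c+\langle p,\cdot\rangle$ on $V$, the point $v^*=v(p)$ exists, and

$$\delta=g(v^*)-c-\langle p,v^*\rangle\ge0.$$

For $j\in S$, we have $\nabla G_j(v^*)=p+\beta_j$ with $\beta_j\in V^\perp$. By (1), $\sum_j\beta_j=0$. Put $\varepsilon=1/(\nu-1)$ and

$$q_{k'}=\begin{cases}q&\text{if }k'=k,\\ \beta_i-\varepsilon(q-\beta_i)&\text{if }k'\ne k\text{ and }\alpha_{k'}=i,\\ \beta_{\alpha_{k'}}&\text{if }\alpha_{k'}\ne i.\end{cases}$$

These $L$ vectors sum to zero. By (6), the affine function

$$A_{k,x}(z)=c+\langle p,\bar z\rangle+\sum_{k'}\langle q_{k'},y_{k'}\rangle$$

satisfies $A_{k,x}(\iota_{k'}x')=c+\langle p+q_{k'},x'\rangle$. In particular, $A_{k,x}(\iota_kx)=G_{\alpha_k}(x)$.

**Step 3.** We claim that for every $k'$ and every $x'$ in the box,

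$$G_{\alpha_{k'}}(x')-A_{k,x}(\iota_{k'}x')\ge0,\quad\text{with equality only if }A_{k',x'}=A_{k,x}. \tag{7}$$

For $k'=k$, the inequality is convexity of $G_i$. Equality means that $x$ and $x'$ have the same tangent function, so Step 2 gives the same result for both.

Now let $k'\ne k$ and $j=\alpha_{k'}$. Let

$$\phi_j=G_j-\big(c+\delta+\langle p+\beta_j,\cdot\rangle\big)\ge0$$

be the difference between $G_j$ and its tangent function at $v^*$. If $j\ne i$, the gap in (7) is $\phi_j(x')+\delta\ge\delta$. If $j=i$, the gap is

$$\phi_i(x')+\delta+\varepsilon\langle q-\beta_i,x'\rangle.$$

Our assumption on $L$ gives $2\varepsilon\le1/\lambda(d,1)$. Apply Lemma 2 on the line through $v^*$ and $x'$, and then use the tangent function at $x$:

$$\phi_i(x')\ge\phi_i\big(v^*-2\varepsilon(x'-v^*)\big)\ge-\delta-2\varepsilon\langle q-\beta_i,x'\rangle.$$

The gap is therefore at least $(\phi_i(x')+\delta)/2\ge\delta/2$.

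In both cases, a zero gap forces $\delta=0$. The tangent function at $x$ then touches $G_i$ at $v^*$, so $q=\beta_i$ and $q_{k''}=\beta_{\alpha_{k''}}$ for all $k''$. A zero gap also gives $\phi_j(x')=0$, so the tangent function of $G_j$ at $x'$ is $c+\langle p+\beta_j,\cdot\rangle$. Step 2 applied to $(k',x')$ thus produces the same $c$, $p$, and vectors $q_{k''}$. This proves (7).

Let $Z$ be the union of the images of the box under the maps $\iota_k$. On this compact set, prescribe

$$a(\iota_kx)=G_{\alpha_k}(x),\qquad\xi(\iota_kx)=\nabla A_{k,x}.$$

If $\iota_kx=\iota_{k'}x'$, then applying (7) in both directions shows that the prescriptions agree. By Step 1, $\xi$ is continuous on each of the $L$ closed pieces, and hence on $Z$. By (7), the convex extension theorem applies. It gives a smooth convex function satisfying (5), which proves part (b).

### 3.5 Necessity of the Hypotheses

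We now prove Theorem 4. Write $t=x_1-x_2$, and note that $R_L$ replaces $t$ by $-t/(L-1)$.

- **Analyticity.** Let $F=\psi(t)$ on $[0,1]^2$, where $\psi$ is convex and $C^\infty$, vanishes for $t\le0$, and is positive for $t>0$. For instance, take $\psi''(t)=e^{-1/t}$ for $t>0$. At $x=(0,1)$, we have $f(x)=0<f(R_Lx)$ for every $L$.
- **Boundedness of the box.** Let $F=e^t-t$ on $\mathbb R^2$. As $t\to-\infty$, $F(x)$ grows linearly and $F(R_Lx)$ grows exponentially, for every $L$.

In both examples, $\nabla F$ vanishes on $V$, so the unit coloring is a reduction coloring. Theorem 1 gives parts (a) and (b).

For part (c), we show that a polynomial lift imposes an inequality on the coefficients of $F$ that does not follow from convexity.

**Lemma 3.** *Write $x_1=v+w$ and $x_2=v-w$. Let $F=\sum_{j+k\le4}a_{jk}v^jw^k$ be convex, with $a_{j1}=0$ for all $j$ and $a_{02},a_{40}>0$. If the unit coloring has a faithful lift whose objective $\widehat F$ is a convex polynomial of any degree, then*

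$$a_{04}\ge\frac{3a_{03}^2}{8a_{02}}+\frac{a_{22}^2}{108a_{40}}. \tag{8}$$

*Proof.* Let $e=(1,-1)\circ\pi$, and scale the inner product so that $e$ and the all-ones vector $\mathbf 1$ have norm $1$. They are orthogonal. The polynomial identity $\widehat F(v\mathbf 1+we)=F(v,w)$ holds on the box, and hence everywhere. Let $W\subseteq\mathbf 1^\perp$ be the span of the orbit $\Gamma e$.

First, $\widehat F$ has degree $4$ on $\mathbb R\mathbf 1\oplus W$. Its leading form there is convex, being a limit of rescalings of $\widehat F$. A convex form of degree at least $2$ is nonnegative, and its zeros form a subspace. If the degree exceeded $4$, the leading form would vanish on $\mathbf 1$ and on all of $\Gamma e$, and hence identically. We may therefore write

$$\widehat F(v\mathbf 1+y)=\sum_{j+k\le4}v^jB_{jk}(y,\dots,y)\qquad(y\in W),$$

where $B_{jk}$ is a symmetric $k$-linear form.

The gradient of $\widehat F$ at $v\mathbf 1+we$ is fixed by $H$, so it lies in the span of $\mathbf 1$ and $e$. The derivative in a direction $y\in W$ is thus $\langle e,y\rangle F_w(v,w)$. Comparing coefficients and using $\Gamma$-invariance gives

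$$B_{jk}(e',\dots,e',y)=a_{jk}\langle e',y\rangle\qquad(k\ge1,\ e'\in\Gamma e). \tag{9}$$

Let $e_1,e_2,\dots$ be independent uniform elements of $\Gamma e$. Their mean is $\Gamma$-invariant and orthogonal to $\mathbf 1$, so it is zero. We bound

$$\mu=\mathbb E\,B_{04}(e_1,e_1,e_2,e_2)$$

from both sides.

*Upper bound.* By (9), the second derivative of $\widehat F$ at $\sigma(e_1+e_2)$ in the direction $e_1-e_2$ is

$$(4a_{02}+12\sigma a_{03})\big(1-\langle e_1,e_2\rangle\big)+24\sigma^2\big(a_{04}-B_{04}(e_1,e_1,e_2,e_2)\big).$$

Taking expectations gives $4a_{02}+12\sigma a_{03}+24\sigma^2(a_{04}-\mu)\ge0$ for all real $\sigma$. Hence

$$\mu\le a_{04}-\frac{3a_{03}^2}{8a_{02}}.$$

*Lower bound.* By (9), $B_{22}(y,y)=a_{22}\|y\|^2$ on $W$. Fix $y$, and average the leading form of $\widehat F$ over the points $v\mathbf 1\pm\tau y$. The result,

$$a_{40}v^4+a_{22}\|y\|^2v^2\tau^2+B_{04}(y,y,y,y)\tau^4,$$

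is convex in $(v,\tau)$.

A convex form $av^4+bv^2\tau^2+c\tau^4$ with $a>0$ satisfies $0\le b\le6\sqrt{ac}$. The first inequality comes from the Hessian at $(1,0)$. For the second, rescale to $a=c=1$, so that the second derivative at $(1,1)$ in the direction $(1,-1)$ is $24-4b$. The case $c=0$ follows by adding a small multiple of $\tau^4$. Consequently,

$$B_{04}(y,y,y,y)\ge\frac{a_{22}^2}{36a_{40}}\|y\|^4.$$

Take $y=\sum_{k=1}^N\pm e_k$ with independent uniform signs. The left side has expectation $Na_{04}+3N(N-1)\mu$, while $\mathbb E\|y\|^4\ge(\mathbb E\|y\|^2)^2=N^2$. Letting $N\to\infty$ gives $\mu\ge a_{22}^2/(108a_{40})$. Together with the upper bound, this proves (8). □

For the quartic of Example 3.1, (8) would read $1\ge1+\frac1{108}$. This proves part (c).

**Remark.** This obstruction survives perturbation. Add a small positive multiple of $(v^2+w^2)+(v^2+w^2)^2$ to the quartic of Example 3.1. Every sufficiently nearby quartic with $a_{j1}=0$ for all $j$ is strongly convex and still violates (8).

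### 3.6 Size of the Lifts

The full symmetric group produces exponentially many words, but smaller groups are available. If $L-1$ is prime, take $\Gamma=\mathrm{PGL}_2(L-1)$ acting on the $L$ points of the projective line. This group is 2-transitive, has order $L(L-1)(L-2)$, and contains a cyclic subgroup of order $L$ that acts regularly [3].

Let $\Delta_C$ have index $|C|$ in this cyclic subgroup. Then

$$|\Omega_C|\le|\Gamma|/|\Delta_C|<|C|L^2.$$

The lifts above thus have $|\Omega|<nL^2$, and the faithful ones have at most $mL^2$ constraints.

Let $\kappa$ be the least common multiple of all color sizes. The defining equation gives $\lambda(d,s)\le\max\{4d^2,2es\}$. Linnik's theorem [9] states that the least prime in a coprime residue class modulo $N$ is at most $N^{O(1)}$. Apply it to the class $-1$ modulo the first multiple of $\kappa$ above the required threshold. This yields lifts in Theorems 2(a) and 3 whose numbers of variables and constraints are polynomial in $n$, $m$, $d$, and $\kappa$.

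### 3.7 Common Lifts

We finish with the analog of Leighton's theorem.

**Corollary 1.** *Suppose that two convex polynomial problems, with extended objectives $f_1$ and $f_2$, have reduction colorings whose reduced problems have the same extended objective. Then there are a convex function $\widehat f$ and two groups of coordinate permutations preserving it, such that merging the orbits of these groups gives $f_1$ and $f_2$, respectively. This statement is false for $C^\infty$ problems.*

*Proof.* Identify corresponding variable colors, and take lifts $(\Omega^a,\Gamma_a,H_a,\widehat f_a)$ for $a=1,2$ from Theorem 2(a). Let $\Gamma_1\times\Gamma_2$ act on $\bigcup_T\Omega^1_T\times\Omega^2_T$. Let $z^{(a)}\in\mathbb R^{\Omega^a}$ be obtained by averaging $z$ over the other factor, and define

$$\widehat f(z)=\max\big\{\widehat f_1(z^{(1)}),\widehat f_2(z^{(2)})\big\}.$$

This function is convex and invariant. The orbits of $H_1\times\Gamma_2$ correspond to the variables of the first problem. If $z$ takes the values $x_j$ on these orbits, then the two terms in the maximum are $f_1(x)$ and, because the reduced problems agree, $f_1(Xx)$. Since $Xx$ lies between $x$ and $R_Lx$, (2) shows that the maximum is $f_1(x)$. The same argument applies to $\Gamma_1\times H_2$.

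For the last claim, take the $C^\infty$ example of Section 3.5 and its one-variable reduced problem. Suppose that $\widehat f$ and the two groups exist. The second group is transitive, so together they generate a transitive group, in which the first has some index $L\ge2$. Apply the coset argument of Section 3.2.1 to $x=(0,1)$. Even if the fibers have unequal sizes, the group average is a constant vector $\theta\mathbf 1$, and we obtain

$$f_1\left(\frac{L\theta\mathbf 1-x}{L-1}\right)\le f_1(x)=0.$$

The left side is at least $\psi(1/(L-1))>0$, a contradiction. □

## 4 Future Work

### 4.1 Smaller Lifts

By Theorem 1, the index is at least the least common multiple of the variable color sizes, which can be superpolynomial in $n$. We do not know whether the number of variables must also be superpolynomial. We have also not determined the best index for the faithful lifts of Theorem 3.

### 4.2 Other Directions

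- Characterize the convex polynomials that have convex polynomial lifts. Inequality (8) is one necessary condition.
- Decide whether Theorem 3(b) holds on unbounded boxes, or with twice differentiable lifts.
- Decide whether one lift can realize all reduction colorings of a polynomial problem simultaneously.

## 5 Conclusion

A reduction coloring comes from the symmetry of a larger convex problem exactly when averaging can be overshot by a fixed positive fraction without increasing the extended objective. Convex polynomials always allow this, and we determined the worst-case fraction asymptotically as $d^2/s\to\infty$. Color refinement for convex polynomial problems is therefore symmetry reduction in a larger space. For quadratic problems, the larger problem can reproduce every function and remain quadratic. At degree four it may have to be non-polynomial, and for general smooth problems it may not exist.
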